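# Learning When to Stop Thinking Is Equivalent to Agnostic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

An interruptible algorithm works through a stream of iid tasks with bounded rewards. We want to learn when to stop it on each task so as to maximize reward per unit time. We prove that competing with the best stopping policy in a given class is polynomially equivalent to agnostic binary classification for one associated concept class. The learned rule may lie outside the policy class, and the time needed to evaluate it is not charged. We make no Markov or realizability assumption, and the learner sees only the reward of the answer it accepts.

If longer thinking never lowers the expected reward, the overhead of the reduction does not depend on the number of stages $K$. To lose at most $\varepsilon$ reward per task, excess classification error of order $\varepsilon^2/\log(1/\varepsilon)$ then suffices, and order $\varepsilon^2$ is necessary for black-box reductions. As consequences, one can compete with the best threshold cascade in time $\exp(O(K^{1/3}\log^2(2K/\varepsilon)))$ under any distribution. For Gaussian features, deterministic stage times and fixed $\varepsilon$, one can compete with the best linear stopping policy in quasi-polynomial time, provided that thinking never hurts. Without that proviso, the statistical query complexity is exponential in $K$.

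## 1. Introduction and Motivation

A server answers questions by running a reasoning program that keeps revising its answer. Some questions are settled at once, some need a long computation, and some will never be settled. Every second given to one question is taken from those waiting behind it. The server must judge, from what the program has produced so far, when to answer and move on. A cascade of image classifiers faces the same decision, as does a solver working through a list of conjectures.

Póczos et al. (2009) formulated this as the problem of learning a stopping policy that maximizes reward per unit time. A practical policy sees only a crude summary of the task, so its observations are not a Markov state and value-function methods are unreliable. They therefore searched a parametric class by gradient ascent, adding the Cross-Entropy method to escape local optima. Their analysis concerns the gradient estimate. It leaves open when one can efficiently do as well as the *best* policy in the class.

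We answer this question for every class. To each policy, attach the binary function that tells whether the policy is still thinking after a given history. We show that the stopping problem can be solved efficiently if and only if these functions can be agnostically learned efficiently (Theorems 4 and 5). Both learners may be *improper*, meaning that they may return something outside their class. We assume throughout that rewards are bounded, that the computation can be interrupted, and that consulting the learned rule is free.

Improper learners are what make the reduction useful, since the fastest known agnostic learners are typically improper. They are also the source of the difficulty. Classifiers trained at different times need not describe any policy: one may say that thinking has ended, while a later one says that it continues. We penalize such contradictions. This gives a concave objective that is exact on genuine policies, and any collection of classifiers can be rounded to a stopping rule that nearly attains its objective value.

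When longer thinking never lowers the expected reward, neither the number of classification problems nor their required accuracy depends on the number of stages $K$. The accuracy we then require is optimal for black-box reductions, up to a logarithm (Proposition 6).

We apply the reduction to two policy families. For threshold cascades under any distribution, it gives time $\exp(K^{1/3}\,\mathrm{polylog}\,K)$ at inverse-polynomial accuracy. Finding good thresholds at that accuracy takes exponential time under the randomized Exponential Time Hypothesis (Theorem 7). For linear policies on $d$-dimensional Gaussian features, with deterministic stage times and fixed accuracy, it gives time $(dK)^{O(\log K)}$ when thinking never hurts. If thinking can hurt, statistical query algorithms need complexity $d^{\Omega(K)}$ in high dimension (Theorem 8).

Section 2 defines the problem. Section 3 develops the reduction, its converse and the applications. We first review earlier work.

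**Related work:** Goel et al. (2017) bound the number of trajectories needed for policy search in stopping problems, but do not give an efficient search. The empirical search problem is NP-hard for tree policies (Ciocan & Mišić, 2022) and for randomized linear policies (Guan & Mišić, 2022). The reward-rate learners of György et al. (2007) and Cesa-Bianchi et al. (2021) enumerate policies. Goldberg and Chen (2018) approximate the unrestricted optimum in polynomial time at fixed accuracy, using a simulator that can be restarted from any history. We have no such simulator.

Conservative policy iteration (Kakade & Langford, 2002) and policy search by dynamic programming (Bagnell et al., 2003) also call supervised learners. Their global guarantees, like those for policy gradients (Bhandari & Russo, 2024), require either a class approximately closed under policy improvement or a state distribution close to the comparator's. We require neither. Wang et al. (2014) train cascades by minimizing a convex upper bound on the risk, which does not by itself give a guarantee against the best cascade.

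Several of our ingredients are known. Randomized stopping times form a convex set on which the payoff is linear (Baxter & Chacon, 1977). Abbasi-Yadkori et al. (2014) penalize violated flow constraints to compete with a linear family of occupancy measures in a known MDP, and theirs is the closest antecedent of our objective. We also use the treatment of ratios by Dinkelbach (1967), the iteration of Frank and Wolfe (1956), and random relabeling from agnostic boosting (Kalai & Kanade, 2009). To our knowledge, the equivalence and its consequences for stopping are new.

## 2. Formal Definition of the Problem

Each instance is an independent copy of a random vector $(R_0,(Y_k,\tau_k,R_k)_{k=1}^K)$ with an arbitrary unknown law. Stage $k$ takes time $\tau_k>0$ and produces the output $Y_k$. The answer available after $k$ stages would earn the reward $R_k\in[0,1]$. Stage $k$ ends at time $c_k=\tau_1+\dots+\tau_k$. We know constants with $\tau_1\ge\tau_{\min}>0$ and $\mathbb E[c_K]\le\tau_{\max}$.

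Let $N(t)$ be the number of stages completed by time $t$. The *history* at time $t$ is $Z(t)=(Y_1,\dots,Y_{N(t)})$, and $R(t)=R_{N(t)}$. A *stopping rule* $q$ is an integrable stopping time $T^q\ge\tau_{\min}$ for the process $Z$, possibly using an independent random seed. It may interrupt a stage. Its mean reward, mean time and reward rate are
$$\bar r^q=\mathbb E[R(T^q)],\qquad \bar T^q=\mathbb E[T^q],\qquad \rho^q=\bar r^q/\bar T^q .$$
During training, the learner runs fresh instances under rules of its choice. For each one it sees $Z$ up to time $T^q$ and the single reward $R(T^q)$.

Let $\Pi$ be a class of deterministic *policies*. After each stage, a policy decides from the outputs so far whether to stop, and it always stops by stage $K$. We call a rule $q$ *$\varepsilon$-competitive* if
$$\rho^q\ \ge\ \frac{\bar r^\pi-\varepsilon}{\bar T^\pi}\qquad\text{for all }\pi\in\Pi. \tag{1}$$
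This criterion does not depend on the unit of time, and it implies $\rho^q\ge\rho^\pi-\varepsilon/\tau_{\min}$. Written as $\bar r^\pi-\rho^q\bar T^\pi\le\varepsilon$, it extends by linearity to mixtures of policies. In particular it covers logistic stopping probabilities, which are hard thresholds shifted by independent logistic noise.

For a history $z$, let $h_\pi(z)=1$ if $\pi$ continues after every stage of $z$, and let $h_\pi(z)=0$ otherwise. Thus
$$h_\pi(Z(t))=\mathbf 1\{T^\pi>t\}.$$
The *continuation class* is $\mathcal H=\{h_\pi:\pi\in\Pi\}$. For a distribution of labeled histories $(Z,b)$ with $b\in\{0,1\}$, the error of a binary classifier $g$ is
$$\mathrm{err}(g)=\mathbb P(g(Z)\ne b)=\mathbb P(b=1)-\mathbb E[(2b-1)g(Z)]. \tag{2}$$
An *$\alpha$-learner* takes iid examples and returns, with any prescribed confidence, a classifier $g$ with $\mathrm{err}(g)\le\inf_{h\in\mathcal H}\mathrm{err}(h)+\alpha$. The classifier need not belong to $\mathcal H$.

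Some results use the *anytime property*:

**(A)** If $T\le T'$ are bounded stopping rules, then $\mathbb E[R(T)]\le\mathbb E[R(T')]$.

This holds if the conditional mean of $R_k$, given all outputs and durations, is nondecreasing in $k$. It also holds if durations are deterministic and each answer is Bayes-optimal for the outputs seen so far. It allows the answer on a single instance to alternate between right and wrong.

Running times count arithmetic operations on real numbers, and $\tilde O$ hides powers of $\log(2/\varepsilon)$.

## 3. Learning Stopping Policies

Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/10$. Given a *price* $\lambda\in(0,1/\tau_{\min}]$ for time, define the *gain* of a rule by
$$G(q)=\bar r^q-\lambda\bar T^q .$$
Then $\rho^q\ge\lambda$ if and only if $G(q)\ge0$. We first maximize the gain at a fixed price, and then search over prices.

### 3.1. Checkpoints

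Let $s_1=\max(\tau_{\min},\eta/\lambda)$ and $s_{i+1}=(1+\eta)s_i$. Let $M$ be the first index with $\lambda s_M\ge1/\eta$. Since $\eta\le\lambda s_1\le1$, we have $2\le M=O(\eta^{-1}\log(1/\eta))$ and $\lambda s_M\le2/\eta$.

Our rule will stop only at *checkpoints* $\sigma_1\le\dots\le\sigma_m$, chosen as follows.

- If (A) is assumed, take $m=M$ and $\sigma_j=s_j$.
- Otherwise take $m=M+K$, and sort the list $s_1,\dots,s_M,\ c_1\wedge s_M,\dots,c_K\wedge s_M$.

In both cases the checkpoints are stopping times and $\sigma_m=s_M$. Since $\lambda s_1\le 1$ and $\lambda(s_{i+1}-s_i)=\eta\lambda s_i<1$ for $i<M$, we have
$$\Delta_j:=\lambda(\sigma_{j+1}-\sigma_j)\in[0,1].$$

Consider a policy $\pi$ with $G(\pi)\ge0$, so that $\lambda\bar T^\pi\le1$. Let $\hat T^\pi$ be the first checkpoint at or after $T^\pi\wedge s_M$. Markov's inequality gives $\mathbb P(T^\pi>s_M)\le\eta$, and hence
$$\mathbb E[R(\hat T^\pi)]\ \ge\ \mathbb E[R(T^\pi\wedge s_M)]\ \ge\ \bar r^\pi-\eta .$$
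For the first choice of checkpoints, the first inequality is (A). For the second choice it is an equality, because $T^\pi\wedge s_M$ is itself a checkpoint. The spacing of the grid gives $\hat T^\pi\le(1+\eta)T^\pi+\eta/\lambda$, so $\lambda\mathbb E[\hat T^\pi]\le\lambda\bar T^\pi+2\eta$. Together these bounds give:

**Proposition 1.** *If $\pi\in\Pi$ and $G(\pi)\ge0$, then $\mathbb E[R(\hat T^\pi)-\lambda\hat T^\pi]\ge G(\pi)-3\eta$.*

### 3.2. A Concave Surrogate for the Gain

Write $Z_j=Z(\sigma_j)$. Let $f=(f_1,\dots,f_{m-1})$ be arbitrary functions from histories to $[0,1]$, and set
$$F_0=1,\qquad F_j=f_j(Z_j)\quad(1\le j<m),\qquad F_m=0 .$$
We read $F_j$ as a proposed probability of surviving past checkpoint $j$. The proposal may be inconsistent, since the sequence may increase. It nevertheless defines a rule $q_f$: draw one uniform $U\in(0,1)$, and stop at the first checkpoint $j$ with $F_j<U$.

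Condition on the instance. The rule passes checkpoint $j$ with probability $S_j=\min(F_0,\dots,F_j)$. Put $u_j=F_{j-1}-F_j$. The rule stops at checkpoint $j$ with probability
$$p_j=(S_{j-1}-F_j)_+\le(u_j)_+ .$$
Let $D=\sum_{j=1}^m(F_j-F_{j-1})_+$ be the total increase of the sequence. Both $(p_j)$ and $(u_j)$ sum to one, so the nonnegative numbers $(u_j)_+-p_j$ sum to $D$. Rewards lie in $[0,1]$, and therefore
$$\sum_j R(\sigma_j)p_j\ \ge\ \sum_jR(\sigma_j)(u_j)_+-D\ \ge\ \sum_jR(\sigma_j)u_j-D. \tag{3}$$
The conditional expected cost of time is
$$\lambda\sigma_1+\sum_{j<m}\Delta_jS_j\ \le\ \lambda\sigma_1+\sum_{j<m}\Delta_jF_j. \tag{4}$$

We now smooth the penalty $D$. Let $\mu=2\eta/m$, and define $\psi$ by $\psi(0)=0$ and $\psi'(x)=\min(1,x_+/\mu)$. This function is convex and vanishes for $x\le0$. Its derivative is $(1/\mu)$-Lipschitz, and $\psi(x)\ge x_+-\mu/2$. Our objective is
$$\Phi(f)=\mathbb E\Big[\sum_{j=1}^mR(\sigma_j)(F_{j-1}-F_j)-\lambda\sigma_1-\sum_{j<m}\Delta_jF_j-\sum_{j=1}^m\psi(F_j-F_{j-1})\Big].$$
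It is concave in $f$. By (3) and (4), it exceeds $G(q_f)$ by at most $m\mu/2=\eta$.

For $f^\pi=(h_\pi,\dots,h_\pi)$, the sequence $F_j$ is binary and nonincreasing, and it drops to zero at time $\hat T^\pi$. The penalty then vanishes. We have shown:

**Proposition 2.** *For every $f$, $G(q_f)\ge\Phi(f)-\eta$. For every $\pi\in\Pi$, $\Phi(f^\pi)=\mathbb E[R(\hat T^\pi)-\lambda\hat T^\pi]$.*

### 3.3. Ascent by Classification

The derivative of the integrand of $\Phi$ with respect to $F_j$ is
$$W_j=V_{j+1}-V_j-\Delta_j,\qquad\text{where }V_j=R(\sigma_j)+\psi'(F_j-F_{j-1})\in[0,2].$$
It involves two rewards, but one observed reward is enough to produce a training example for checkpoint $j$:

1. Start a fresh instance and toss a fair coin.
2. On heads, stop at $\sigma_j$ and set $\omega=-V_j$. On tails, stop at $\sigma_{j+1}$ and set $\omega=V_{j+1}-\Delta_j$.
3. Output $(Z_j,b)$, where $b=1$ with probability $1/2+\omega/4$.

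In either case $\omega\in[-2,2]$ can be computed from what was observed. Given the instance, $2b-1$ has mean $W_j/4$. By (2), an $\alpha$-learner run on these examples returns a classifier $g_j$ with
$$\mathbb E[W_jg_j(Z_j)]\ \ge\ \mathbb E[W_jh_\pi(Z_j)]-4\alpha\qquad\text{for all }\pi\in\Pi. \tag{5}$$

The algorithm starts from $f=0$. In each of $n$ rounds it obtains $g=(g_1,\dots,g_{m-1})$ from fresh examples, and replaces $f$ by $f'=(1-\gamma)f+\gamma g$. We take
$$\alpha\le\frac{\eta}{4m},\qquad\gamma=\frac{\eta^2}{m^2},\qquad n=\big\lceil\gamma^{-1}\ln(1/\eta)\big\rceil .$$

Suppose that every call to the learner succeeds. Fix $\pi$ and let $e=\Phi(f^\pi)-\Phi(f)$. In one round, each of the $m$ arguments of $\psi$ moves by at most $2\gamma$. Linearizing $\Phi$ therefore causes an error of at most $m(2\gamma)^2/(2\mu)=\eta\gamma$. Using this bound, then (5), then concavity, we get
$$\begin{aligned}
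\Phi(f')-\Phi(f)&\ \ge\ \gamma\sum_{j<m}\mathbb E[W_j(g_j(Z_j)-F_j)]-\eta\gamma\\
&\ \ge\ \gamma\sum_{j<m}\mathbb E[W_j(h_\pi(Z_j)-F_j)]-2\eta\gamma\\
&\ \ge\ \gamma e-2\eta\gamma .
\end{aligned}$$
The new gap is thus at most $(1-\gamma)e+2\eta\gamma$. Initially $e\le1$, because $\Phi(0)=\mathbb E[R(\sigma_1)-\lambda\sigma_1]$ and $\hat T^\pi\ge\sigma_1$. After $n$ rounds, $e\le(1-\gamma)^n+2\eta\le3\eta$. Combining this with Propositions 1 and 2 yields:

**Proposition 3.** *If all calls to the learner succeed, the final rule satisfies $G(q_f)\ge G(\pi)-7\eta$ for every $\pi\in\Pi$ with $G(\pi)\ge0$.*

### 3.4. Finding the Price of Time

To test a price $\lambda$, run the algorithm above and estimate $G(q_f)$ to within $\eta$. The gain on one instance lies in $[-2/\eta,1]$. By Hoeffding's inequality, $O(\eta^{-4}\log(1/\delta'))$ instances suffice for failure probability $\delta'$. *Accept* the price if the estimate is at least $\eta$, and *reject* it otherwise.

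Suppose that all calls and estimates succeed. An accepted price comes with a rule of rate at least $\lambda$. By Proposition 3, a rejected price satisfies
$$\bar r^\pi-\lambda\bar T^\pi<9\eta\qquad\text{for all }\pi\in\Pi. \tag{6}$$
Prices above $1/\tau_{\min}$ satisfy (6) automatically, and we reject them without a test.

Consider the prices $\lambda_i=(1+\eta)^i\eta/\tau_{\max}$ for $i\ge0$. If $\lambda_0$ is rejected, then (6) gives $\bar r^\pi<\varepsilon$ for all $\pi$, and every rule satisfies (1). Otherwise, bisection finds an accepted $\lambda_i$ whose successor is rejected. This needs no monotonicity of the test, since bisection only maintains an accepted lower end and a rejected upper end. The rule $q$ accepted at $\lambda_i$ satisfies
$$\rho^q\,\bar T^\pi\ \ge\ \lambda_i\bar T^\pi\ >\ \frac{\bar r^\pi-9\eta}{1+\eta}\ \ge\ \bar r^\pi-10\eta ,$$
which is (1). The number of prices tested is $O(B)$, where
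$$B=\log(2/\varepsilon)+\log\log(4\tau_{\max}/\tau_{\min}).$$
A union bound over the calls and estimates proves our main result.

**Theorem 4.** *Let $\Pi$ be any policy class and let $\varepsilon,\delta\in(0,1)$. Put $\bar m=\varepsilon^{-1}\log(2/\varepsilon)$ if (A) is assumed, and $\bar m=K+\varepsilon^{-1}\log(2/\varepsilon)$ otherwise. There is an absolute constant $c>0$ such that, given an $\alpha$-learner for $\mathcal H$ with $\alpha\le c\,\varepsilon/\bar m$, the algorithm returns an $\varepsilon$-competitive rule with probability at least $1-\delta$.*

*It makes $\tilde O(B\bar m^3/\varepsilon^2)$ calls to the learner. Each example costs one instance and $\tilde O(\bar m^2/\varepsilon^2)$ classifier evaluations, and the tests use $O(B\varepsilon^{-4}\log(2B/\delta))$ further instances. The learner is called only on distributions whose history marginal is the law of $Z(\sigma)$ at a checkpoint $\sigma$.*

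Under (A), the checkpoints are deterministic, $\alpha$ can be taken of order $\varepsilon^2/\log(2/\varepsilon)$, and there are $\tilde O(B\varepsilon^{-5})$ calls, whatever the value of $K$. The running times below omit factors polynomial in $B$ and $\log(1/\delta)$.

### 3.5. From Stopping Rules to Classifiers

We next show that the classification problem cannot be avoided. Let $(z,b)$ be a random labeled history, and let $k$ be its length. Given a number $a\in[-1,1]$, turn it into an instance whose first $k$ outputs are $z$ and whose other outputs are fixed dummies, with
$$c_j=1+\mathbf 1\{j>k\}+\frac{\varepsilon j}{K},\qquad R_j=\frac{1-a}{4}+\frac b2\,\mathbf 1\{j>k\}.$$
Rewards are nondecreasing on every instance, and we may take $\tau_{\min}=1$ and $\tau_{\max}=3$.

A rule $q$ defines a classifier: put $g(z)=1$ if $k<K$ and $q$ lets stage $k+1$ finish. This depends only on $z$ and the rule's seed. We have
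$$4\bar r^q=1-a+2\,\mathbb E[bg],\qquad \bar T^q\ge1+\mathbb E[g]. \tag{7}$$
For a policy $\pi$, the classifier is $h_\pi$, and $\bar T^\pi\le1+\mathbb E[h_\pi]+\varepsilon$.

Let $a^*=\sup_\pi\mathbb E[(2b-1)h_\pi]$. If $a<a^*-5\varepsilon$, then some $\pi$ satisfies
$$4(\bar r^\pi-\varepsilon)\ \ge\ 1+\mathbb E[h_\pi]+\varepsilon\ \ge\ \bar T^\pi .$$
Every $\varepsilon$-competitive rule then has rate at least $1/4$. By (7), its classifier satisfies $\mathbb E[(2b-1)g]\ge a$.

Run the stopping learner for each $a\in\{-1,-1+\varepsilon,\dots\}\cap[-1,1]$. By (2), one run gives excess error at most $6\varepsilon$, averaged over the seed. (If no grid point lies below $a^*-5\varepsilon$, every classifier does.) By Markov's inequality, a random seed is at most $\varepsilon$ worse than this average with probability at least $\varepsilon/3$. Draw $O(\varepsilon^{-1}\log(2/\delta))$ seeds per run and select among the resulting classifiers on a validation sample, losing one more $\varepsilon$. This proves the converse of Theorem 4.

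**Theorem 5.** *Suppose an algorithm learns $\varepsilon$-competitive rules for $\Pi$ on all problems with nondecreasing rewards, $\tau_{\min}=1$ and $\tau_{\max}=3$. Then $O(1/\varepsilon)$ runs of it, with polynomial additional work, give an $8\varepsilon$-learner for $\mathcal H$. If the algorithm returns members of $\Pi$, the learner returns members of $\mathcal H$.*

### 3.6. The Accuracy Required of the Classifiers

Under (A), Theorem 4 asks for excess error about $\varepsilon^2$. We show that the square is necessary for black-box reductions.

A *black-box reduction with budget $Q$* has access to $\Pi$ only through the learner. It runs at most $Q$ instances itself and makes at most $Q$ calls. In each call it specifies a *generator*. This is a randomized procedure that runs one fresh instance, observes the reward on stopping, and then outputs either a labeled history or nothing. It must output with probability at least $1/Q$. The learner may answer with any classifier whose excess error on the generator's outputs is at most $\alpha$. Our reduction has this form, with a budget independent of the output alphabet.

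Let $K\ge5$ and $\varepsilon=1/(8K)$. Put $c_k=K+k$, $\tau_{\min}=K+1$ and $\tau_{\max}=2K$. All outputs equal one variable $X$, uniform on $\{1,\dots,N\}$. Given a function $J$ from this set to $\{1,\dots,K\}$, and an independent uniform $\xi\in(0,1)$, let $R_0=0$ and
$$R_k=\mathbf 1\Big\{\xi\le\frac{K+k+\mathbf 1\{k=J(X)\}}{4K}\Big\}.$$
These rewards are nondecreasing. Call this law $\mathbb P_J$, and let $\mathbb P_0$ be the law without the inner indicator. The class $\Pi$ contains only the policy that stops at stage $J(X)$.

The right side of (1) is at least $\frac1{4K}(1+\frac1{4K})$. A rule that completes $L$ stages has rate at most $\frac1{4K}(1+\mathbb P(L=J(X))/K)$. A competitive rule must therefore have $\mathbb P(L=J(X))\ge1/4$.

Draw $J$ uniformly at random, and answer every call with the Bayes classifier for that generator under $\mathbb P_0$. Condition on the reduction's coins and on its own $Q$ instances, including their values of $J$. This determines the whole run. The other values of $J$ remain independent and uniform.

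Take one of the generators, and let $p_0$ and $p_J$ be its output probabilities under the two laws. The quantity $\mathbb P_0(\text{output},\,L=J(X))$ is an average of $N$ independent terms in $[0,1]$. Its mean is within $Q/N$ of $p_0/K$. By Chebyshev's inequality, with probability tending to one as $N\to\infty$, it is at most $(p_0+1/Q)/K$ for every generator used.

The likelihood ratio of the generator's observations under $\mathbb P_J$ and $\mathbb P_0$ equals one unless $L=J(X)$, and it is always within $1/K$ of one. Hence $p_0\le2p_J$. Moreover, any event on which the generator outputs has probabilities under the two laws that differ by at most
$$(p_0+1/Q)/K^2\le3p_J/K^2 .$$
Apply this to the error events of our answer and of $h_\pi$. Our answer is optimal under $\mathbb P_0$, so its excess error under $\mathbb P_J$ is at most $6/K^2=384\varepsilon^2$. In the rare case that it is larger, the learner returns $h_\pi$ instead.

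The same averaging argument shows that the final rule has $\mathbb P(L=J(X))\to1/K<1/4$ in probability. Fixing a large $N$ and a suitable $J$, we obtain:

**Proposition 6.** *Let $K\ge5$, $\varepsilon=1/(8K)$ and $\alpha\ge384\varepsilon^2$. For every black-box reduction whose budget is independent of the output alphabet, there are a problem satisfying (A), a policy class, and $\alpha$-accurate answers for which the reduction fails to be $\varepsilon$-competitive with probability at least $0.9$.*

### 3.7. Threshold Cascades

In a *cascade*, each output is a real score, and the policy continues after stage $k$ if and only if $Y_k$ lies in an interval $I_k$. In the face detector of Póczos et al. (2009), the answer also depends on the side through which the score leaves the interval. That case is covered by splitting each stage in two, with one part offering each answer and the second part having negligible length.

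Here $h_\pi$ is the indicator of a *box* $A=(I_1,\dots,I_K)$. Let $v(z,A)$ count the coordinates of the history $z$ that fall outside their intervals, so that $z\in A$ means $v(z,A)=0$. We build a learner for boxes by adapting the Boolean argument of Diakonikolas et al. (2025) to real scores; see also Chen et al. (2025). We use the following result.

> **$L_1$ regression** (Kalai et al., 2008, Theorem 5 and its proof). Given $n_f$ features, $L_1$ regression followed by thresholding runs in time $\mathrm{poly}(n_f,1/\beta,\log(1/\delta))$. For any fixed classifier $h$ and any fixed $p$ in the span of the features, with probability $1-\delta$ it returns $g$ with $\mathrm{err}(g)\le\mathrm{err}(h)+\mathbb E|h-p|+\beta$.

Put $\beta=\alpha/5$, and fix a box $A$ whose error is within $\beta$ of the infimum. It suffices to find features whose span approximates $\mathbf 1_A$ to within $3\beta$ in $L_1$.

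For a finite set $C$ of histories, let $[C]$ be its bounding box. The $k$th interval of $[C]$ is empty if no member of $C$ reaches stage $k$. In each coordinate, at most two members of a sample lie outside the range of the others. By exchangeability, if $C$ and $z$ are iid draws,
$$\mathbb E\,v(z,[C])\le\frac{2K}{|C|+1}. \tag{8}$$

*Choosing endpoints.* Draw a pool $P$ of $\lceil8K/\beta\rceil$ histories, and let $A'=[P\cap A]\subseteq A$. The same exchangeability argument bounds the expected mass of $A\setminus A'$ by $2K/(|P|+1)$. This mass is therefore at most $\beta$ with probability at least $3/4$.

*Guessing an inner box.* Put $\nu=\lceil K^{2/3}\rceil$, $n_0=\lceil8K/\nu\rceil$ and $\ell=\lceil\log_2(1/\beta)\rceil$. Say that $z$ is *far* from $C$ if $v(z,[C])>\nu$. Say that $C$ is *good* if $C\subseteq A'$ and the points of $A'$ far from $C$ have mass at most $\beta$.

A *trial* draws $\ell$ batches of $n_0$ histories. It proposes the sets $C_0=\emptyset,C_1,\dots,C_\ell$, where $C_i$ is the union of the first $i$ batches.

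Suppose that $C_i\subseteq A'$ is not good, and let $E$ be the set of points of $A'$ far from it. The next batch lies in $E$ with probability at least $\beta^{n_0}$. Given this, the batch is an iid sample from $E$. By (8) and Markov's inequality, the expected fraction of $E$ that remains far is at most $1/4$. Hence that fraction is at most $1/2$ with probability at least $1/2$.

Far sets only shrink as $C$ grows, and $\ell$ halvings bring the mass down to $\beta$. A trial therefore proposes a good set with probability at least $(\beta^{n_0}/2)^\ell$. Among $\lceil2(2/\beta^{n_0})^\ell\rceil$ trials, one does so with probability at least $3/4$.

*Approximating the box.* A rescaled Chebyshev polynomial $p$ of degree $D_0=O(\sqrt\nu\log(1/\beta))$ satisfies $p(0)=1$ and $|p|\le\beta$ on $[1,\nu]$. If $C$ is good and $z$ is not far from $C$, then $v(z,A')\in\{0,\dots,\nu\}$. Consequently the function
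$$\mathbf 1\{z\text{ is not far from }C\}\cdot p(v(z,A'))$$
is within $2\beta$ of $\mathbf 1_{A'}$ in $L_1$, and within $3\beta$ of $\mathbf 1_A$.

The count $v(z,A')$ is a sum of indicators of the forms "$z_k$ exists", "$z_k$ exists and $z_k<y_k$" and "$z_k$ exists and $z_k>y_k$", with $y\in P$. There are $O(K^2/\beta)$ such indicators. As features, take all products of at most $D_0$ of them, multiplied by $\mathbf 1\{z\text{ is not far from }C\}$ for each proposed $C$. Listing these features requires no knowledge of $A$, and their number is
$$\exp\big(O(n_0\ell\log(1/\beta)+D_0\log(K/\beta))\big)=\exp\big(O(K^{1/3}\log^2(K/\beta))\big).$$
The construction succeeds with probability at least $1/2$. Pooling the features from $O(\log(2/\delta))$ repetitions gives an $\alpha$-learner, to which we apply Theorem 4 without (A).

*Searching within the class.* For comparison, we use a covering reduction in the style of Angluin and Laird (1988). Given a graph on $K-1$ vertices, form weighted examples in $\{0,1\}^{K-1}$:

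- the zero vector has label 1 and weight $K$;
- each unit vector has label 1 and weight 1;
- the indicator vector of each edge has label 0 and weight 1.

A box that excludes zero errs on weight at least $K$. For any other box, let $S=\{i:1\notin I_i\}$. The box errs on weight $|S|$ plus the number of edges not covered by $S$. The minimum error weight is therefore the vertex cover number.

The total weight is at most $K^2$, so a box with excess error below $1/K^2$ is optimal. Under the randomized Exponential Time Hypothesis, vertex cover has no $2^{o(K)}$-time algorithm (Impagliazzo et al., 2001). Together with Theorem 5, this proves:

**Theorem 7.** *For threshold cascades, with any joint law of scores, durations and rewards allowed in Section 2, an $\varepsilon$-competitive rule can be learned in time $\exp(O(K^{1/3}\log^2(2K/\varepsilon)))$. Under the randomized Exponential Time Hypothesis, no learner that must return a cascade achieves $\varepsilon=1/(9K^2)$ in time $2^{o(K)}$, even when rewards are nondecreasing.*

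### 3.8. Linear Policies with Gaussian Features

Now let $Y_1,\dots,Y_K\in\mathbb R^d$ be jointly Gaussian, with unknown mean and covariance, and let the durations be deterministic. Rewards may depend on the whole trajectory and on hidden variables. A *linear policy* continues after stage $k<K$ if and only if $\theta_k^\top Y_k>\zeta_k$.

For a class $\Pi$ of linear policies, let $w$ be the supremum over $\Pi$ of $\mathbb E\max_k|\tilde Y_k|$. Here $\tilde Y_k$ is the score $\theta_k^\top Y_k$ standardized to mean zero and variance one, or zero if the score is constant. We always have $w^2\le2\ln(2K)$. We have $w=O(1)$ if, for example, the features are a Brownian motion read at $K$ times in $[1,2]$ and each policy uses one direction $\theta$ with arbitrary thresholds.

*The upper bound.* Under (A), the history at each checkpoint is a Gaussian vector of fixed length. After an affine change of variables on its support, it is a standard Gaussian vector $x$, and $h_\pi$ is almost surely the indicator of a polyhedron.

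We bound the Gaussian surface area $\Gamma$ of this polyhedron by Nazarov's argument (see Klivans et al., 2008). Sweep the relative interior of each facet outward along its unit normal $u_k$, obtaining a region $E_k$. These regions are disjoint, because the nearest point of the polyhedron to a point of $E_k$ lies in that facet's relative interior. The standard normal density $\varphi$ satisfies $\int_t^\infty s\varphi(s)\,ds=\varphi(t)$, so the facet has Gaussian surface area $\mathbb E[u_k^\top x\,\mathbf 1_{E_k}]$. Each $u_k^\top x$ is a standardized score up to sign. Summing over facets gives $\Gamma\le w$.

Pesenti et al. (2026) show that the indicator of a set with Gaussian surface area $\Gamma$ is within $\beta$ in $L_1$ of a polynomial of degree $O(\Gamma^2\beta^{-2}\log(1/\beta))$. Affine maps do not increase degree, so $L_1$ regression on monomials in the original features is an $\alpha$-learner for the marginals required by Theorem 4. Since $\alpha$ does not depend on $K$, degree $\tilde O((1+w^2)/\varepsilon^4)$ suffices.

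*A lower bound with (A).* A *statistical query* asks for the mean of a $[-1,1]$-valued function of the entire instance, including all its rewards, up to a stated tolerance. Hsu et al. (2022) study intersections of $2k$ halfspaces under the standard Gaussian on $\mathbb R^d$, for large $k\le d^{0.49}$. They show that agnostic learning to any constant excess error below $1/2$ requires $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(\log k/\log\log k)}$.

Apply Section 3.5 with $\varepsilon=1/20$ to the histories $(x,\dots,x)$ of length $K-1$. The resulting instances have Gaussian outputs, deterministic durations and nondecreasing rewards. A query about such an instance is a query about the labeled example, and validation needs only queries of constant tolerance. The lower bound therefore carries over, with $k=\lfloor(K-1)/2\rfloor$.

*A lower bound without (A).* We use a moment-matching construction of the kind in Diakonikolas et al. (2020), with the counting argument of Blum et al. (1994). Let $K=4k$ with $k\ge2$. Every stage takes unit time, $\tau_{\min}=1$, and every output equals the same $x\sim\mathcal N(0,I_d)$.

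The theorem of Hobby and Rice (1965) states that any $k-1$ integrable functions on an interval are orthogonal to some $\pm1$-valued function with at most $k-1$ sign changes. After a change of variable, it gives such a function $\chi$ on $\mathbb R$ that is orthogonal under $\mathcal N(0,1)$ to all polynomials of degree below $k-1$. Normalize it to equal $(-1)^i$ on its $i$th interval. For a unit vector $u$, put $\chi_u(x)=\chi(u^\top x)$ and
$$R_j=0\quad(j\le3k),\qquad R_{3k+i}=\tfrac12\big(1+(-1)^i\chi_u(x)\big)\quad(1\le i\le k).$$

A linear policy can wait for $3k$ stages and then compare $u^\top x$ with the successive breakpoints of $\chi$. It stops at stage $3k+i$ on the $i$th interval, earning reward 1 in time at most $K$. A $\frac18$-competitive rule $q$ therefore has $\bar r^q\ge7\bar T^q/(8K)$.

Let $L$ be the number of stages that $q$ completes, and let $p=\mathbb P(L>3k)$. Since $\bar T^q\ge\max(1,3Kp/4)$, we have $\bar r^q\ge7/(8K)$ and $p\le32\bar r^q/21$. The function $\phi(x)=\mathbb E[(-1)^{L-3k}\mathbf 1\{L>3k\}\mid x]$ then satisfies
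$$\mathbb E[\phi\chi_u]=2\bar r^q-p\ \ge\ \tfrac{10}{21}\bar r^q\ >\ \frac1{3K}. \tag{9}$$

Random sign vectors give a set $\mathcal U$ of $e^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. The Hermite expansion of $\chi$ has no terms of degree below $k-1$. Hence distinct $u,u'\in\mathcal U$ satisfy
$$|\mathbb E[\chi_u\chi_{u'}]|\le\kappa:=d^{-(k-1)/4}.$$
Suppose a function bounded by one has correlation at least $\sqrt{2\kappa}$ in absolute value with $n$ of the $\chi_u$. Applying Cauchy–Schwarz to their signed sum gives $2\kappa n^2\le n+\kappa n^2$, so $n\le1/\kappa$.

Every query has the form $\phi_0(x)+\phi_1(x)\chi_u(x)$ with $|\phi_1|\le1$. At tolerance $\sqrt{2\kappa}$, the answer $\mathbb E[\phi_0]$ is valid for all but $1/\kappa$ choices of $u$. The rule produced from these answers does not depend on $u$. For large $d$ we have $\sqrt{2\kappa}\le1/(3K)$, so by (9) that rule is competitive for at most $1/\kappa$ choices of $u$.

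With $Q$ queries, the success probability over a uniform $u\in\mathcal U$ is thus at most $(Q+1)/(\kappa|\mathcal U|)$. For $K\le d^{0.49}$, this is $(Q+1)e^{-\Omega(\sqrt d)}$. We have proved:

**Theorem 8.** *Let the outputs be jointly Gaussian and the durations deterministic.*

*(i) Under (A), a rule that is $\varepsilon$-competitive with a class of linear policies can be learned in time $(2dK)^{\tilde O((1+w^2)/\varepsilon^4)}$, given the bound $w$. For fixed $\varepsilon$, this is $(2dK)^{O(\log 2K)}$ for the class of all linear policies, and it is polynomial when $w=O(1)$.*

*(ii) Let $\Pi$ contain all linear policies, let $\varepsilon=1/20$, and let $K\le d^{0.49}$ be a sufficiently large multiple of four. A statistical query learner for all such problems satisfying (A) needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(\log K/\log\log K)}$. Without (A), it needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(K)}$.*

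## 4. Discussion and Conclusion

The learned rule is an ensemble, and we have not charged for evaluating it. Under (A), it evaluates at most $\tilde O(\varepsilon^{-5})$ classifiers per instance, however many stages there are. The guarantees are therefore most relevant when thinking costs much more than monitoring. We have not optimized the number of calls, and we do not bound the reward lost during training.

The equivalence also limits what further progress to expect. By Theorem 5, a learner for cascades running in time $\mathrm{poly}(K,1/\varepsilon)$ would agnostically learn conjunctions in polynomial time. It would then PAC-learn DNF formulas (Kearns et al., 1994). In the other direction, Theorem 4 turns any faster agnostic learner for a continuation class into a faster stopping learner, with polynomial overhead.

**Contributions:** We showed that, for interruptible computations with bounded rewards, improperly learning to match the best reward rate in a policy class is polynomially equivalent to agnostically learning its continuation class. Under the anytime property, the overhead does not depend on the number of stages, and the required accuracy is optimal for black-box reductions up to a logarithm. This gives a subexponential learner for cascades under any distribution. For Gaussian features, deterministic durations and fixed accuracy, it gives a quasi-polynomial learner for linear policies under the anytime property, and statistical query algorithms cannot dispense with that property.

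## References

Abbasi-Yadkori, Y., Bartlett, P., & Malek, A. (2014). Linear programming for large-scale Markov decision problems. *ICML*.

Angluin, D., & Laird, P. (1988). Learning from noisy examples. *Machine Learning*, *2*.

Bagnell, J. A., Kakade, S., Ng, A., & Schneider, J. (2003). Policy search by dynamic programming. *NIPS*.

Baxter, J. R., & Chacon, R. V. (1977). Compactness of stopping times. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, *40*.

Bhandari, J., & Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*, *72*.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., & Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

Cesa-Bianchi, N., Cesari, T., Mansour, Y., & Perchet, V. (2021). ROI maximization in stochastic online decision-making. *NeurIPS*.

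Chen, X., Patel, S., & Servedio, R. (2025). A mysterious connection between tolerant junta testing and agnostically learning conjunctions. Preprint.

Ciocan, D. F., & Mišić, V. V. (2022). Interpretable optimal stopping. *Management Science*, *68*.

Diakonikolas, I., Kane, D., & Ren, L. (2025). Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244.

Diakonikolas, I., Kane, D., & Zarifis, N. (2020). Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. *NeurIPS*.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, *13*.

Frank, M., & Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, *3*.

Goel, K., Dann, C., & Brunskill, E. (2017). Sample efficient policy search for optimal stopping domains. *IJCAI*.

Goldberg, D. A., & Chen, Y. (2018). Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.

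Guan, X., & Mišić, V. V. (2022). Randomized policy optimization for optimal stopping. Preprint.

György, A., Kocsis, L., Szabó, I., & Szepesvári, C. (2007). Continuous time associative bandit problems. *IJCAI*.

Hobby, C. R., & Rice, J. R. (1965). A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society*, *16*.

Hsu, D., Sanford, C., Servedio, R., & Vlatakis-Gkaragkounis, E. V. (2022). Near-optimal statistical query lower bounds for agnostically learning intersections of halfspaces with Gaussian marginals. *COLT*. arXiv:2202.05096.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, *63*.

Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Kalai, A., & Kanade, V. (2009). Potential-based agnostic boosting. *NIPS*.

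Kalai, A., Klivans, A., Mansour, Y., & Servedio, R. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing*, *37*.

Kearns, M., Schapire, R., & Sellie, L. (1994). Toward efficient agnostic learning. *Machine Learning*, *17*.

Klivans, A., O'Donnell, R., & Servedio, R. (2008). Learning geometric concepts via Gaussian surface area. *FOCS*.

Pesenti, L., Slot, L., & Wiedmer, M. (2026). Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027.

Póczos, B., Abbasi-Yadkori, Y., Szepesvári, C., Greiner, R., & Sturtevant, N. (2009). Learning when to stop thinking and do something! *ICML*.

Wang, J., Trapeznikov, K., & Saligrama, V. (2014). An LP for sequential learning under budgets. *AISTATS*.
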